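# Asymptotic Optimality of Sampling-Based Motion Planning with Drift: a Short Proof for Controllable Linear Affine Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Schmerling, Janson and Pavone that the Differential Fast Marching Tree algorithm (DFMT\*) is asymptotically optimal. The setting is theirs: controllable linear affine dynamics, a mixed time/energy cost, and an optimal path with weak clearance. In every state dimension $n\ge2$ we use exactly their connection radius and obtain a smaller failure probability. The proof uses one union bound to control the volume left empty by the samples, and the Brunn–Minkowski inequality to steer around that volume. For $n=1$ we show that the original statement is false, and we prove it with a larger constant in the radius.

## I. Introduction

A sampling-based motion planner draws random states and joins nearby ones by locally optimal trajectories. It is asymptotically optimal if the cost of its output tends to the optimum as the number $N$ of samples grows. For geometric planning, such guarantees go back to Karaman and Frazzoli [3], and were obtained for the Fast Marching Tree algorithm by Janson et al. [4]. Webb and van den Berg [5] brought optimal steering for linear systems into this setting. Schmerling, Janson and Pavone then treated driftless systems [2] and linear affine systems with drift [1].

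The main result of [1], Theorem VI.1 there, concerns an explicit radius $r_N$ with a tuning parameter $\eta\ge0$. It states that DFMT\* exceeds $1+\varepsilon$ times the optimal cost with probability $O(N^{-\eta/\tilde D}\log^{-1/\tilde D}N)$, where $\tilde D$ is an effective dimension. Its proof passes through *probabilistic exhaustivity*, the property that a given trajectory can be traced through the samples. That step uses eigenvalue asymptotics for the controllability Gramian, a perturbation analysis of optimal connections, a comparison of their duration with their cost, and occupancy estimates for two families of concentric ellipsoids. The remaining steps are imported from [2].

Later work has addressed neighboring problems. Janson, Ichter and Pavone [6] give a short geometric proof when the radius is asymptotically larger than the dispersion of the samples, and their extension to linear dynamics builds on [1]. Solovey and Kleinbort [7] use percolation to obtain constant-factor guarantees for geometric planning with smaller radii. Duong et al. [8] carry probabilistic exhaustivity to differentially flat systems. We know of no other proof of the theorem of [1] at its stated radius and rate.

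*Statement of Contributions:* We prove that theorem for all $n\ge2$, with the same radius, with failure probability $O(N^{-11(1+\eta)})$, and without regularity of the goal boundary. Rather than look for samples near fixed points of a reference trajectory, we move the trajectory to where the samples are. The argument is a comparison of volumes:

- Near each point of the trajectory, the states far from all samples have volume at most some $\omega$.
- In $J$ steps, avoiding those states, the system can spread over a volume of about $J^2\omega$ or more.
- Each later step under the reference control loses at most about $\omega$ of this volume.

A brief period of spreading therefore pays for a much longer period of following the reference control. This also gives probabilistic exhaustivity, within distance $O(r_N)$, for trajectories with bounded control and strong clearance. For $n=1$ both results hold with a larger constant in the radius. Two examples show that neither the condition for $n=1$ nor the boundedness in the exhaustivity theorem can be dropped. The optimality theorem needs no bound on the control.

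*Organization:* Section II states the problem, and Section III collects the facts needed about linear systems. Section IV proves probabilistic exhaustivity. Section V recalls DFMT\*, and Section VI proves its optimality. Section VII gives the two examples, on which the proof does not depend. Section VIII concludes.

## II. Problem Formulation

Consider the system $\Sigma$ with dynamics and cost

$$\dot x=Ax+Bu+\mathbf c,\qquad c[\pi]=\int_0^T\left(1+u^{\mathsf T}Ru\right)dt .$$

Here $\pi=(x,u,T)$ is a trajectory with states in $\mathbb R^n$ and a square-integrable control.

Let $\mathcal M\subset\mathbb R^n$ be compact, with obstacle region $\mathcal M_{\rm obs}$ and free space $\mathcal M_{\rm free}=\operatorname{cl}(\mathcal M\setminus\mathcal M_{\rm obs})$. We are given a state $x_{\rm init}\in\mathcal M_{\rm free}$ and an open set $\mathcal M_{\rm goal}\subset\mathcal M_{\rm free}$. A trajectory is *collision-free* if it stays in $\mathcal M_{\rm free}$. It is *feasible* if it also leads from $x_{\rm init}$ to $\operatorname{cl}\mathcal M_{\rm goal}$. Let $c_{\rm opt}$ be the infimum of the costs of feasible trajectories.

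Two conventions deserve mention. As in [4], the boundary of $\mathcal M$ counts as an obstacle. As in [2], [4], a feasible path may end on the boundary of the goal. Otherwise an optimal path would exist only when $x_{\rm init}\in\mathcal M_{\rm goal}$, in which case DFMT\* returns it at once. We leave that case aside and assume $c_{\rm opt}>0$.

*Assumptions on system:* The pair $(A,B)$ is controllable, controls are unconstrained, and $R$ is symmetric positive definite. These are the assumptions $A_\Sigma$ of [1]. Replacing $u$ by $R^{1/2}u$ and $B$ by $BR^{-1/2}$, we take $R=I$. The *energy* of a control is $\int\|u\|^2$.

*Assumptions on problem parameters:* A trajectory has *strong $\delta$-clearance* if it stays in $\mathcal M_{\rm free}$ at distance at least $\delta$ from the obstacles. A feasible path $\pi$ has *weak $\delta$-clearance* if there is a homotopy $(\psi_\alpha)_{0\le\alpha\le1}$ of feasible paths with the following properties: $\psi_0=\pi$; $\psi_1$ has strong $\delta$-clearance; each $\psi_\alpha$ with $\alpha>0$ has some positive strong clearance; and $c[\psi_\alpha]\to c[\pi]$ as $\alpha\to0$.

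The $N$ samples are independent and uniform on $\mathcal M_{\rm free}$. We write $\mu$ for Lebesgue measure, $\|\cdot\|$ for the Euclidean norm, and $\zeta_n$ for the volume of the unit ball.

## III. Optimal Control in the Absence of Obstacles

### A. Two Point Boundary Value Problem

Let $\Phi_t$ be the zero-input flow of $\Sigma$, and let

$$G(t)=\int_0^te^{As}BB^{\mathsf T}e^{A^{\mathsf T}s}\,ds .$$

This Gramian is positive definite for $t>0$. The least energy that takes $y$ to $\Phi_t(y)+z$ in time $t$ is $z^{\mathsf T}G(t)^{-1}z$ (see [5]). Hence the states reachable from $y$ in time $t$ with energy at most $t$ form the set $\Phi_t(y)+E_t$, where

$$E_t=\{z:\ z^{\mathsf T}G(t)^{-1}z\le t\}.$$

For distinct states $y,y'$, time plus least energy tends to infinity as $t\to0$ and as $t\to\infty$. So there is an *optimal connection* from $y$ to $y'$, ignoring obstacles. Denote its cost by $c^*[y,y']$, with $c^*[y,y]=0$. By concatenation, $c^*$ satisfies the triangle inequality.

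**Lemma III.1 (Cheap Trajectories Are Short).** *There is a constant $C_0$ such that every trajectory of cost at most $r\le1$ through a point $y\in\mathcal M$ stays within distance $C_0r$ of $y$.*

*Proof.* If $x(s)=y$, then

$$x(t)-y=\int_s^te^{A(t-\sigma)}\big(Ay+\mathbf c+Bu(\sigma)\big)\,d\sigma .$$

The set $\mathcal M$ is bounded, and both the duration and $\int\|u\|$ are at most $r$. ∎

### B. Small-Time Rescaling

The dilations and estimates of this subsection are classical (see [10]–[12]). We include the proof.

Let $F_j=\operatorname{range}[B\ AB\ \cdots\ A^{j-1}B]$ and $F_0=\{0\}$. The controllability indices $\nu_k$ are determined by $\dim F_j-\dim F_{j-1}=\#\{k:\nu_k\ge j\}$. As in [1], put

$$D=\sum_k\nu_k^2,\qquad \tilde D=(n+D)/2 .$$

Choose an orthonormal basis whose $i$th vector lies in $F_{w_i}\cap F_{w_i-1}^\perp$ for some weight $w_i\in\{1,\dots,n\}$. Then $\sum_iw_i=\sum_k\nu_k(\nu_k+1)/2=\tilde D$. For $0<t\le1$ define

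$$\Lambda_t=\operatorname{diag}(t^{w_i}),\qquad |e|_t=\|\Lambda_t^{-1}e\| .$$

The norm $|e|_t$ decreases as $t$ grows, and $\|e\|\le t|e|_t$.

The difference $e$ of two trajectories whose controls differ by $v$ satisfies $\dot e=Ae+Bv$.

**Lemma III.2 (Uniform Small-Time Control).** *There is a constant $C$ such that the following hold for all $0<t\le1$.*

*(a) If $\dot e=Ae+Bv$ on $[0,t]$, then $|e(s)|_t\le C\big(|e(0)|_t+\frac1t\int_0^t\|v\|\big)$ for all $s\in[0,t]$.*

*(b) This equation can be steered from any $e_0$ to any $e_1$ in time $t$ with $\sup\|v\|\le C(|e_0|_t+|e_1|_t)$.*

*(c) $\det G(t)\ge t^D/C$.*

*Proof.* Since $\Lambda_tB=tB$, the function $z(s)=\Lambda_t^{-1}e(ts)$ solves $z'=A_tz+Bv(ts)$ on $[0,1]$, where $A_t=t\Lambda_t^{-1}A\Lambda_t$. The entries of $A_t$ are $t^{1+w_k-w_i}A_{ik}$. Because $AF_j\subset F_{j+1}$, no negative power of $t$ occurs, so $A_t$ extends continuously to $t=0$.

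The identity $A_t^{j-1}B=t^j\Lambda_t^{-1}A^{j-1}B$ shows that $(A_t,B)$ is controllable for $t>0$. Letting $t\to0$ shows that $A_0^{j-1}B$ is the projection of $A^{j-1}B$ onto $F_j\cap F_{j-1}^\perp$. Its columns span that space, so $(A_0,B)$ is controllable too.

By compactness of $[0,1]$, the matrices $A_t$ and the inverses of the unit-time Gramians $\Gamma_t$ of $(A_t,B)$ are uniformly bounded. Variation of constants gives (a). The control

$$v(ts)=B^{\mathsf T}e^{A_t^{\mathsf T}(1-s)}\Gamma_t^{-1}\big(\Lambda_t^{-1}e_1-e^{A_t}\Lambda_t^{-1}e_0\big)$$

gives (b). The identity $G(t)=t^{-1}\Lambda_t\Gamma_t\Lambda_t$ gives (c), since $2\tilde D-n=D$. ∎

Fix any $C_\mu>0$ such that $\zeta_n\sqrt{\det G(t)}\ge C_\mu t^{D/2}$ for all small $t$. Such constants exist by (c), and they are exactly those allowed in [1, Remark IV.2]. For small $t$ we then have

$$\mu[E_t]\ge C_\mu t^{\tilde D}.\tag{1}$$

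For $\eta\ge0$, the radius of [1] is

$$r_N=\left(\frac{(1+\eta)\,6^{n+D/2}\,2^{n/2}\,\mu[\mathcal M_{\rm free}]}{C_\mu\tilde D}\cdot\frac{\log N}{N}\right)^{1/\tilde D}.\tag{2}$$

Only when $n=1$, we also require

$$C_\mu\le\frac1{2L},\qquad\text{where } L=1+\max_{y\in\mathcal M}\frac{(1+|Ay+\mathbf c|)^2}{BB^{\mathsf T}}.\tag{3}$$

This can always be arranged by decreasing $C_\mu$.

## IV. Probabilistic Exhaustivity

Waypoints $y_0,\dots,y_K$ are said to *$(\varepsilon,r,p)$-trace* a trajectory $\pi=(x,u,T)$ if:

- (a) $\sum_kc^*[y_{k-1},y_k]\le(1+\varepsilon)c[\pi]$;
- (b) $c^*[y_{k-1},y_k]<r$ for every $k$;
- (c) the waypoints, and the optimal connections between consecutive ones, lie within distance $p$ of $x([0,T])$;
- (d) $y_0=x(0)$ and $\|y_K-x(T)\|\le p$.

Condition (d) is implicit in [1]. Without it, a single waypoint would trace any trajectory.

The proof needs one probabilistic estimate.

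**Lemma IV.1 (Empty Volume).** *Let $W\subset\mathcal M_{\rm free}$ be a union of $Q$ measurable pieces, each of diameter at most $\beta$ in some norm. Let $Z$ be the open set of points at distance more than $\beta$, in that norm, from every sample. Then for all $\omega>0$,*

$$\mathbb P\big[\mu[Z\cap W]>\omega\big]\le2^Q\exp\big(-N\omega/\mu[\mathcal M_{\rm free}]\big).$$

*Proof.* A piece that meets $Z$ contains no sample. So if $\mu[Z\cap W]>\omega$, some union of pieces has volume greater than $\omega$ and contains no sample. There are at most $2^Q$ such unions. Each is empty of samples with probability at most $\exp(-N\omega/\mu[\mathcal M_{\rm free}])$. ∎

We also use the Brunn–Minkowski inequality [13]: nonempty compact sets $X,Y\subset\mathbb R^n$ satisfy $\mu[X+Y]^{1/n}\ge\mu[X]^{1/n}+\mu[Y]^{1/n}$. For $n\ge2$, raising this to the power $n/2\ge1$ gives

$$\sqrt{\mu[X+Y]}\ge\sqrt{\mu[X]}+\sqrt{\mu[Y]}.\tag{4}$$

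**Theorem IV.2 (Probabilistic Exhaustivity).** *Let $\Sigma$ satisfy $A_\Sigma$, and let $r_N$ be given by (2). If $n=1$, assume (3). Let $\pi=(x,u,T)$ have bounded control and strong $\delta$-clearance for some $\delta>0$, and let $\varepsilon>0$. There is a constant $C_p$, independent of $N$, such that with probability $1-O(N^{-11(1+\eta)})$ some sequence consisting of $x(0)$ and samples $(\varepsilon,r_N,C_pr_N)$-traces $\pi$.*

*Proof.* We may assume $T>0$. Write $r=r_N$, and suppose first that $n\ge2$. Put $U=\sup\|u\|$ and $C_1=C(U+2)$. We fix an integer $q\ge2$, large in terms of $\Sigma$, $U$ and $\varepsilon$, and then take $N$ large. In Steps 2 and 4, implied constants depend only on $\Sigma$ and $U$.

Let $\tau\ge r/3$ be the smallest number for which $T$ is an integer multiple of $q^4\tau$. Then $\tau/r\to1/3$. Set

$$H=q^4\tau,\qquad h=\tau/q,\qquad J=q^3 .$$

Cut $[0,T]$ into *blocks* of duration $H$. Cut each block into $J$ *long steps* of duration $\tau$, followed by fewer than $q^5$ *short steps* of duration $h$. The long steps fill a fraction $1/q$ of the time. The end times of the steps are called *knots*.

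*Step 1: Little volume is empty.* Let $Z$ be the set of points at $|\cdot|_h$-distance more than $1/q$ from every sample. Put

$$W(t)=\{y:\ |y-x(t)|_H\le1\},\qquad \omega=\tfrac12C_\mu\tau^{\tilde D}.$$

The set $W(t)$ lies within Euclidean distance $H$ of $x(t)$, hence in $\mathcal M_{\rm free}$ for large $N$. Since $|\cdot|_h\le q^{5n}|\cdot|_H$, it splits into pieces of $|\cdot|_h$-diameter at most $1/q$, whose number is bounded in terms of $q$ and $n$. By (2),

$$\frac{N\omega}{\mu[\mathcal M_{\rm free}]}\ \ge\ \frac{2^{\tilde D}}{2\tilde D}\,12^{n/2}(1+\eta)\log N\ \ge\ 12(1+\eta)\log N .$$

There are $O(1/r)=O(N)$ knots. By Lemma IV.1, with probability $1-O(N^{-11(1+\eta)})$,

$$\mu[Z\cap W(t)]\le\omega\quad\text{at every knot }t.\tag{5}$$

Assume (5). The rest of the argument is deterministic. We construct, block by block, a trajectory $\tilde x$ that starts at $x(0)$, lies in $W(t)\setminus Z$ at every knot $t$, and satisfies

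$$|\tilde x-x|_H\le C_1/q\quad\text{at the endpoints of every block.}\tag{6}$$

*Step 2: Candidates for one block.* Shift time so that the block is $[0,H]$, and suppose (6) holds at time $0$. By Lemma III.2(b), some control $u+v$ with $\sup\|v\|\le CC_1/q\le1$ takes $\tilde x(0)$ to $x(H)$. Call the resulting trajectory $\hat x$. By Lemma III.2(a), $|\hat x-x|_H=O(1/q)$ on the block.

A *candidate* is a trajectory from $\tilde x(0)$ that uses any control of energy at most $\tau$ on each long step, and uses $u+v$ on the short steps. By Cauchy–Schwarz, its control has $L^1$ norm at most $\tau$ on each long step. So it differs from $u+v$ in $L^1$ by at most $J\tau(U+2)=(U+2)H/q$.

By Lemma III.2(a), every candidate stays within $|\cdot|_H$-distance $C_1/q$ of $\hat x$. Thus every candidate satisfies (6) at time $H$ and, since $q$ is large, lies in $W(t)$ at each time $t$.

*Step 3: Some candidate avoids $Z$.* For $0\le j\le J$, let $S_j$ be the set of states at time $j\tau$ of those candidates that avoid $Z$ at times $\tau,\dots,j\tau$. These sets are compact, with

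$$S_0=\{\tilde x(0)\},\qquad S_{j+1}=\big(\Phi_\tau(S_j)+E_\tau\big)\setminus Z .$$

Put $\theta=e^{-H|\operatorname{tr}A|}\le1$. The flow under any fixed control, for a time at most $H$, is an affine bijection that multiplies volumes by at least $\theta$.

We claim that $S_j$ is nonempty and $\mu[S_j]\ge\theta^jj^2\omega$. This is clear for $j=0$. Suppose it holds for some $j<J$. By (1), $\mu[E_\tau]\ge2\omega$. By Step 2, $\Phi_\tau(S_j)+E_\tau\subset W((j+1)\tau)$. So (4) and (5) give

$$\mu[S_{j+1}]\ \ge\ \big(\theta^{(j+1)/2}j+\sqrt2\big)^2\omega-\omega\ \ge\ \theta^{j+1}(j+1)^2\omega ,$$

which proves the claim. In particular, $\mu[S_J]\ge\theta^Jq^6\omega$.

For each remaining knot $t$ of the block, the flow under $u+v$ maps $S_J$ into $W(t)$. By (5), the points of $S_J$ that it maps into $Z$ have volume at most $\omega/\theta$. Together, these knots exclude a volume of at most $q^5\omega/\theta$. This is less than $\theta^Jq^6\omega$ for large $N$, because $\theta\to1$ while $q\ge2$ and $J$ are fixed. Hence some candidate avoids $Z$ at all knots of the block. We extend $\tilde x$ by that candidate.

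*Step 4: Moving to the samples.* Let $t_1<\dots<t_K=T$ be the knots. Put $y_0=x(0)$. Since $\tilde x(t_k)\notin Z$, there are samples $y_k$ with $|y_k-\tilde x(t_k)|_h\le1/q$.

Apply Lemma III.2(b) on each step, noting that $|\cdot|_\tau\le|\cdot|_h$. Changing the control of $\tilde x$ by at most $2C/q$ pointwise produces a trajectory from $y_{k-1}$ to $y_k$. Its cost is an upper bound for $c^*[y_{k-1},y_k]$.

- On a long step, the cost is at most $\tau+(1+2C/q)^2\tau\le\frac52\tau<r$.
- On a short step, the control is within $O(1/q)$ of $u$. So the cost exceeds that of $\pi$ on the same step by at most $O(h/q)$. In particular, it is $O(\tau/q)$ and hence less than $r$.

This proves condition (b). The long steps have total duration $T/q$, so the sum of the costs is at most $c[\pi]+O(T/q)$. Since $T\le c[\pi]$, condition (a) holds for large $q$. Finally, $\|y_k-x(t_k)\|\le h+H\le q^4r$. With Lemma III.1, this gives (c) and (d) for $C_p=q^4+C_0$.

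*The case $n=1$.* Moving at unit speed inside $\mathcal M$ costs at most $L$ per unit length. Starting from $x(0)$, lay as many consecutive intervals of length $r/(3L)$ as fit between $x(0)$ and $x(T)$. There are $O(N)$ of them. By (2) and (3), each is empty of samples with probability at most $N^{-8\sqrt3(1+\eta)}\le N^{-12(1+\eta)}$.

If none is empty, take $x(0)$ followed by one sample from each interval. Consecutive waypoints are at most $2r/(3L)$ apart, which gives (b). The trajectory $\pi$ first reaches them in this order, which gives (a). Conditions (c) and (d) hold with $C_p=1+C_0$. ∎

## V. DFMT\* Algorithm

We recall Algorithm 1 of [1]. It grows a tree rooted at $x_{\rm init}$, and $\operatorname{Cost}[y]$ denotes the cost of the tree path to $y$. Initially $x_{\rm init}$ is *open* and all samples are *unvisited*. The algorithm repeats the following iteration.

1. If no vertex is open, report failure. Otherwise let $z$ be an open vertex of least $\operatorname{Cost}$. If $z\in\mathcal M_{\rm goal}$, return the tree path to $z$.
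2. For each unvisited $x$ with $c^*[z,x]<r_N$, choose $y$ to minimize $\operatorname{Cost}[y]+c^*[y,x]$ among open vertices with $c^*[y,x]<r_N$. If the optimal connection from $y$ to $x$ is collision-free, attach $x$ to $y$.
3. Change the newly attached vertices from unvisited to open, and close $z$ permanently.

Each completed iteration closes a vertex, so the algorithm terminates. Let $c_N$ be the cost of its output, with $c_N=\infty$ on failure.

## VI. Asymptotic Optimality of DFMT\*

The next lemma condenses the reasoning of [4, Theorem 3.2 and Lemma 4.2] into one invariant.

**Lemma VI.1 (Comparison with Waypoints).** *Let $y_0=x_{\rm init},y_1,\dots,y_K$ be vertices with $y_K\in\mathcal M_{\rm goal}$ and $c^*[y_{k-1},y_k]<r_N$ for all $k$. Suppose that every optimal connection of cost less than $r_N$ ending at some $y_k$ is collision-free. Then $c_N\le\sum_kc^*[y_{k-1},y_k]$.*

*Proof.* Put $\ell_k=\sum_{i=1}^kc^*[y_{i-1},y_i]$. We claim that at the start of each iteration, if $k$ is the largest index with $y_k$ in the tree, then $y_k$ is open and $\operatorname{Cost}[y_k]\le\ell_k$. This holds initially. Consider an iteration that starts with this property and does not return.

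Suppose it attaches some $y_j$ with $j>k$. If $c^*[y_k,y_j]<r_N$, then $y_k$ is among the parents considered. Otherwise $c^*[z,y_j]<r_N\le c^*[y_k,y_j]$, while $z$ is among the parents considered and $\operatorname{Cost}[z]\le\operatorname{Cost}[y_k]$. In both cases

$$\operatorname{Cost}[y_j]\le\ell_k+c^*[y_k,y_j]\le\ell_j .$$

Since $y_j$ becomes open, the claim persists.

Suppose instead that no such $y_j$ is attached. If $z=y_k$, then $k<K$ because $z\notin\mathcal M_{\rm goal}$, and the hypotheses force $y_{k+1}$ to be attached. So $z\ne y_k$, and $y_k$ stays open. This proves the claim.

The algorithm therefore never fails. The vertex $z$ that it returns satisfies $\operatorname{Cost}[z]\le\operatorname{Cost}[y_k]\le\ell_K$. ∎

**Theorem VI.2 (DFMT\* Asymptotic Optimality).** *Consider a planning problem as in Section II that satisfies $A_\Sigma$ and has an optimal path with weak $\delta$-clearance for some $\delta>0$. Run DFMT\* with the radius (2), for any $\eta\ge0$. If $n=1$, assume (3). Then for every $\varepsilon>0$,*

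$$\mathbb P\big[c_N>(1+\varepsilon)c_{\rm opt}\big]=O\big(N^{-11(1+\eta)}\big).$$

*In particular, this probability is $O(N^{-\eta/\tilde D}\log^{-1/\tilde D}N)$.*

*Proof.* Weak clearance gives a feasible $\pi=(x,u,T)$ with positive strong clearance and $c[\pi]<(1+\varepsilon)c_{\rm opt}$. Here $T>0$ because $c_{\rm opt}>0$.

The cost and the state trajectory, in the uniform norm, depend continuously on $u\in L^2[0,T]$. So positive clearance and the strict cost bound survive small changes of $u$. Since $G(T)$ is invertible, an arbitrarily small change moves $x(T)$ into the open set $\mathcal M_{\rm goal}$. Truncating the control at a high level then makes it bounded and keeps $x(T)$ in the goal.

Choose $\varepsilon'>0$ with $(1+\varepsilon')c[\pi]\le(1+\varepsilon)c_{\rm opt}$. By Theorem IV.2, with probability $1-O(N^{-11(1+\eta)})$ there are vertices $y_0,\dots,y_K$ that $(\varepsilon',r_N,C_pr_N)$-trace $\pi$.

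For large $N$, condition (d) puts $y_K$ in $\mathcal M_{\rm goal}$. By Lemma III.1, any connection of cost less than $r_N$ ending at a waypoint stays within $(C_p+C_0)r_N$ of $\pi$. It is therefore collision-free for large $N$. Lemma VI.1 now gives $c_N\le(1+\varepsilon')c[\pi]\le(1+\varepsilon)c_{\rm opt}$. ∎

The same bound holds for the roadmap algorithm DPRM\* of [1], whose graph contains the DFMT\* tree. Since the bound is summable and $c_N\ge c_{\rm opt}$, the Borel–Cantelli lemma also gives $c_N\to c_{\rm opt}$ almost surely.

## VII. Two Examples

### A. Dimension One Needs a Larger Radius

Take $\dot x=-x+u$ and $R=1$. For $b\ge1$, let $\mathcal M_{\rm free}=[b,b+4]$, $x_{\rm init}=b+1$ and $\mathcal M_{\rm goal}=(b+2,b+3)$. Completing the square gives

$$1+u^2\ge2\dot x\big(x+\sqrt{1+x^2}\big),$$

with equality exactly when $\dot x=\sqrt{1+x^2}$. So an optimal path exists, is monotone, and has strong clearance. Moreover, for $b\le y<y'$,

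$$c^*[y,y']=\int_y^{y'}2\big(x+\sqrt{1+x^2}\big)\,dx\ge4b(y'-y).$$

Fix any $C_\mu$ and $\eta$. The radius (2) does not depend on $b$. For $b$ large enough, every edge therefore advances by less than $\lambda=2\log N/N$.

Place $\lfloor1/\lambda\rfloor$ disjoint open intervals of length $\lambda$ in $(b+1,b+2)$. The number that contain no sample has mean $\lfloor1/\lambda\rfloor(1-\lambda/4)^N=N^{1/2-o(1)}$. Its variance is at most its mean, since $(1-\lambda/2)^N\le(1-\lambda/4)^{2N}$. By Chebyshev's inequality, some interval is empty with probability tending to one. No edge crosses it toward the goal, so DFMT\* fails.

Thus [1, Theorem VI.1] is false for $n=1$ if $C_\mu$ is chosen from the system alone. The example also identifies a faulty step in the original proof. Lemma IV.3 of [1] asserts that a cheap optimal connection lasts at least one third of its cost. Here the ratio of duration to cost is at most $1/(4b^2)$ for every forward connection. Our proof uses no such comparison.

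### B. Tracing Within $O(r_N)$ Can Fail for Unbounded Controls

Take the double integrator with positions in $\mathbb R^{10}$, in a large box with no interior obstacles. Then $n=20$, $\tilde D=30$, and $N=r^{-30+o(1)}$ for $r=r_N$. Let $\pi$ start at position $0$ and have velocity $(1+t^{3/5})\mathbf e_1$ for $0\le t\le1$. Its control is square-integrable but unbounded. Fix any $C_p$. The $C_pr$-neighborhood of $\pi$ has volume $O(r^{19})$.

Call a connection *fast* if it has cost at most $r$ and duration at most $r^{5/3}$. By Cauchy–Schwarz, it changes the velocity by at most $r^{4/3}$. Its final position is then within $r^3$ of a segment of length $O(r^{5/3})$ determined by its initial state. So the fast connections from a given state reach a volume $O(r^{40/3}\cdot r^{27}\cdot r^{5/3})=O(r^{42})$.

The expected number of fast connections between distinct vertices that start in the neighborhood is therefore $O((1+Nr^{19})Nr^{42})=r^{1+o(1)}$. With probability tending to one there are none.

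Any other connection of cost at most $r$ and duration $s$ changes the velocity by at most $\sqrt{rs}\le r^{-1/3}s$. A tracing path thus has velocity $\mathbf e_1+O(r^{2/3})$ up to time $2(C_p+1)r$, and by condition (d) it lasts at least that long. At that time its first position coordinate is at least $(C_p+1)r$.

Any point of $\pi$ within $C_pr$ of this state has first position coordinate at least $r$. It therefore has $t\ge r/2$ and speed at least $1+(r/2)^{3/5}$. Since $3/5<2/3$, the two velocities differ by more than $C_pr$ for small $r$, a contradiction. So with probability tending to one, no tracing path exists.

## VIII. Discussion and Conclusions

The proof needs a rescaling of the dynamics, a union bound, a comparison of volumes, and one invariant of the algorithm. Optimal connections are bounded only by comparison with explicit trajectories, so their durations are never analyzed. No individual Gramian eigenvalue is estimated. The sets $W(t)$ may overlap freely, so the reference trajectory may pause or cross itself.

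The notion of tracing and the plan of deducing optimality from it come from [1], [2], [4]. Routing around empty regions is in the spirit of the percolation analysis in [7], although no percolation result is used. Resetting the tracking error once per block is a standard device, and it also appears in the analysis of forward search by Deshpande and How [9]. To our knowledge, the comparison of quadratic growth with linear loss in Step 3 has not been used for this problem before.

Linearity enters through the rescaling and through the description of one-step reachable sets as Minkowski sums. It would be interesting to find nonlinear systems with drift whose reachable volumes grow quickly enough for the same argument to apply.
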